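# Low Cross-Hessian Rank Forces a Latent Variable Model: A Converse to the Hessian Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based causal discovery infers latent variables from rank deficiencies, yet its guarantees presuppose that a suitable latent variable model generated the data. Li et al. (2026) showed that $d$ latent variables bound the rank of the cross-Hessian of the log-density by $d$, provided the conditional scores are affine in them. This paper proves the converse, with no latent variable assumed. Consider an infinite family of observed variables that is uniformly regular and pervasively dependent. If all its cross-Hessians have rank at most $d$, then there exists a $d$-dimensional latent vector, determined by the observations, given which they are mutually independent. Under either bounded influence or Gaussian measurement noise, all but finitely many variables satisfy the affine derivative assumption exactly, and the latent vector is unique up to affine maps. For $d=1$ there is at most one exception, which gives a necessary and sufficient condition. An approximate version holds for large finite families. As an application, rank conditions alone certify a pure measurement model and conditional independences among its latent variables.

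## 1 Introduction

Since the tetrad constraints of Spearman (1928), low rank has been read as evidence of hidden common causes. This reading underlies many methods for locating latent variables and learning their relations (Silva et al., 2006; Sullivant et al., 2010; Kummerfeld and Ramsey, 2016). The supporting theorems start from a latent variable model and derive a rank. Low covariance rank by itself gives at best uncorrelated residuals, and it does not produce a variable that screens off the observations.

Nonlinear methods also assume the model. Kong et al. (2023) require the latent variables to be functions of the measurements, and Prashant et al. (2025) require a low-dimensional sufficient statistic. Li et al. (2026) introduced the cross-Hessian Rank Constraint (HRC), which replaces covariances by mixed second derivatives of the log-density. They proved it under an affine derivative assumption, offered as a sufficient condition. Two questions determine what their tool can establish. If the constraint holds, must latent variables exist? And does it reach nonlinear models beyond the affine ones?

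This paper answers both questions for large families of indicators.

- **The latent variables must exist.** Their existence and the conditional independence of the observations follow from the rank constraint (Theorem 1). This is a de Finetti theorem in which a rank condition replaces exchangeability.
- **The affine assumption is necessary.** It holds exactly, apart from finitely many variables (Theorem 2). No genericity, faithfulness or latent density is required.
- **The conclusion is stable.** It holds approximately for finitely many variables with approximately low rank (Theorem 3).

For structure learning, Theorem 4 obtains a pure measurement model and latent conditional independences from rank conditions. Theorem 5 determines exactly which first-order latent independences the constraint detects under linear Gaussian measurement. Appendix A discusses the closest earlier work, in particular Junker and Ellis (1997).

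## 2 Preliminary

Let $\mathcal X=\{X_i\}_{i\in I}$ be a family of real observed variables. No graph or latent variable is given. A *group* is a finite subset of $\mathcal X$, identified with its random vector. For disjoint groups $A,B$ with marginal density $p_{A,B}$, the cross-Hessian is

$$\mathbf H_{A,B}(a,b)=\nabla_a\nabla_b^\top\log p_{A,B}(a,b).$$

Rank bounds are meant at every point. The family satisfies **HRC($d$)** if $\operatorname{rank}(\mathbf H_{A,B})\le d$ for all disjoint groups.

Write $q_S(x\mid z)$ for the density of a group $S$ given a latent variable $Z$. Such densities are always required to be positive and $C^2$ in $x$, with derivatives of order at most two bounded uniformly in $(x,z)$. A nonnegative function with bounded Hessian satisfies $|\nabla q|^2\le\mathrm{const}\cdot q$, so $q|\nabla\log q|^2$ and $q\nabla^2\log q$ are bounded too. For disjoint $A,B\subseteq S$, differentiation under the integral gives the identity of Louis (1982):

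$$\nabla_a\nabla_b^\top\log p_S(x)=\mathbb E_x\big[\nabla_a\nabla_b^\top\log q_S\big]+\operatorname{Cov}_x(\mathbf s_A,\mathbf s_B).\tag{1}$$

Here $\mathbf s_A=\nabla_a\log q_S$ is the conditional score, and the subscript $x$ denotes the posterior of $Z$ given $S=x$.

**Definition 1 (Affine Factor Model).** A group $A$ is *affine in* $Z\in\mathbb R^d$ if, for every $a$,

$$\nabla_a\log q_A(a\mid Z)=\mathbf u_A(a)+\mathbf V_A(a)Z\quad\text{almost surely}.$$

A family is an *affine $d$-factor model* if its members are independent given some $Z\in\mathbb R^d$ and each is affine in $Z$.

This is Assumption 2 of Li et al. (2026). If $A\perp\!\!\!\perp B\mid Z$ and $A$ is affine, then (1) gives

$$\mathbf H_{A,B}=\mathbf V_A\operatorname{Cov}_x(Z,\mathbf s_B),\tag{2}$$

which has rank at most $d$. This is their Theorem 1, with the observation that one affine side suffices. The goal here is to reverse the implication.

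## 3 Converse of the Cross-Hessian Rank Constraint

This section first constructs the latent variables, then determines how they are measured, and finally treats finite families.

### 3.1 Existence of the Latent Variables

Fix constants $\kappa_0,\kappa_1,\ldots$. Let $\mathcal P_k$ consist of the positive probability densities $p$ on $\mathbb R^k$ whose partial derivatives of orders $0,1,2$ are bounded by $\kappa_k$ and $\kappa_k$-Lipschitz, and which satisfy $\partial_i^2\log p\ge-\kappa_0$ for all $i$.

**Assumption 1 (Uniform Regularity).** The family $\mathcal X$ is tight, and $p_{A\mid B}(\cdot\mid b)\in\mathcal P_{|A|}$ for all disjoint groups $A,B$ and all $b$. The group $B$ may be empty.

**Discussion:** This holds whenever $X_i=W_i+\sigma_i\epsilon_i$, where $(W_i)$ is any tight family, the $\epsilon_i$ are independent standard normal variables independent of it, and the $\sigma_i$ are bounded above and below. The signals $W_i$ may depend on each other arbitrarily.

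**Assumption 2 (Pervasiveness).** There are $c>0$ and disjoint groups $A_1,A_2,\ldots$ of size $d$, called *anchors*, with $|\det\mathbf H_{A_k,A_l}(0,0)|\ge c$ for all $k\ne l$.

**Discussion:** Rank $d$ must be attained uniformly on infinitely many groups. The anchors need not share a distribution or be pure indicators.

Some such condition is needed. A Gaussian family with covariance $\mathbf I-\lambda\lambda^\top$, where $\lambda_i>0$ and $\sum\lambda_i^2<1$, satisfies HRC(1) with all mixed derivatives negative. No three of its members form an affine one-factor model, because in such a model the product of the three mixed derivatives is nonnegative by (1).

Let $\mathcal T=\bigcap_k\sigma(A_k,A_{k+1},\ldots)$ be the tail $\sigma$-field of the anchors. Measurability is understood up to null sets.

**Theorem 1 (Low Rank Implies Latent Separation).** *Suppose Assumptions 1 and 2 hold, and $\operatorname{rank}(\mathbf H_{A',B'})\le d$ for all disjoint finite unions $A',B'$ of anchors. Then there is a $\mathcal T$-measurable $Z\in\mathbb R^d$, not confined to a hyperplane, with the following properties.*

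*(a) Along a subsequence, $(A_k,Z)$ converges in law to $(Y,Z)$, where $Y$ is affine in $Z$ and $\mathbf V_Y(0)=\mathbf I$.*

*(b) Let $A,B$ be disjoint groups. If $\operatorname{rank}(\mathbf H_{A\cup A',B\cup B'})\le d$ for all such $A',B'$ disjoint from $A\cup B$, then $A\perp\!\!\!\perp B\mid Z$.*

*(c) Under HRC($d$), the observed variables are mutually independent given $Z$. Moreover, $Z$ is a function of every random element given which they are independent.*

**Proof sketch and discussion.** Weak limits of the anchors provide infinitely many conditionally i.i.d. copies, which inherit the rank bounds. The cross-Hessian between copies evaluated at equal points is a true covariance matrix. Its low rank is therefore a linear relation among scores, and this defines $Z$. Conditioning on more and more copies removes the covariance term in (1), and the rank bound then removes the other term. Appendix B.2 gives the proof. Part (b) allows arbitrary dependence within $A$ and within $B$.

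### 3.2 Necessity of Affine Derivatives

Theorem 1 makes only a limit of the anchors affine. An exact statement about individual variables needs one more assumption.

**Assumption 3 (Bounded Influence or Gaussian Noise).** For some $\kappa$, one of the following holds.

(i) For all $i$, $\mathbb E e^{X_i^2/\kappa}\le\kappa$. For all groups $S\ni X_i$, $|\partial_i\log p_S(x)-\partial_i\log p_S(x')|\le\kappa$ whenever $x_i=x_i'$.

(ii) $X_i=f_i(L)+\sigma_i\epsilon_i$, where $L$ is any finite-dimensional random vector and the $\epsilon_i$ are independent standard normal variables independent of $L$. The $f_i$ are pointwise bounded and equicontinuous at each point, and $\sigma_i\in[1/\kappa,\kappa]$.

**Discussion:** Condition (i) concerns only the observed distribution. It holds in the example after Assumption 1 when the $W_i$ are uniformly bounded. Condition (ii) allows unbounded latent variables and unbounded links such as sinh and softplus.

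**Theorem 2 (Necessity of Affine Derivatives).** *Under Assumptions 1–3 and HRC($d$), all but finitely many observed variables are affine in the vector $Z$ of Theorem 1. There is at most one exception if $d=1$, and there are at most $d(d+1)/2$ under Assumption 3(ii).*

*Among $\mathcal T$-measurable $d$-dimensional vectors that make the observed variables independent and all but finitely many affine, $Z$ is unique up to invertible affine maps.*

**Proof sketch and discussion.** Regress each score linearly on $Z$. The rank constraint says that the residuals of different variables are uncorrelated under a whole exponential family of posteriors. Observing one more copy changes each regression, and these changes must be mutually orthogonal. A growth estimate for entire functions finds a posterior at which half of the normalized changes lie in a fixed compact set. Such a set contains only boundedly many orthogonal vectors of a given length. See Appendices B.3–B.5.

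Exceptions do occur. By (2), one arbitrary indicator can be added to an affine model without violating the constraint. The union of $d$ independent one-factor families of this kind satisfies HRC($d$) with $d$ exceptions.

**Corollary 2.1 (Characterization).** *Under Assumptions 1–3, HRC($d$) holds after deleting finitely many variables if and only if the family is an affine $d$-factor model after deleting finitely many variables. For $d=1$, HRC(1) holds if and only if some scalar $Z$ makes all observed variables independent and all but at most one affine.*

This combines Theorems 1 and 2 with (2).

**Corollary 2.2 (Gaussian Noise Special Case).** *Let $I$ be countable, let Assumptions 2 and 3(ii) hold, and let $L$ be measurable for the tail $\sigma$-field of $(X_i)$. Under HRC($d$), all but at most $d(d+1)/2$ of the signals $f_i(L)$ are affine functions of one $d$-dimensional vector.*

Thus, in this setting, the constraint is exact only for models that are linear factor models in other latent coordinates, apart from boundedly many indicators.

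### 3.3 Robustness Analysis for Finite Families

Both the number of variables and the rank condition can be relaxed.

**Theorem 3 (Approximate Converse).** *Fix $d,c,\kappa,\kappa_0,\kappa_1,\ldots$. For every $k$ and $\varepsilon>0$ there is $m$ with the following property. Let a finite family satisfy Assumptions 1 and 3(i) and contain $m$ anchors as in Assumption 2. Suppose the $(d+1)$-th singular value of $\mathbf H_{A,B}(x)$ is at most $1/m$ whenever $|A|+|B|\le m$ and $|x|\le m$.*

*Then, after deleting at most $\varepsilon m$ variables, a single affine $d$-factor model matches all $k$-variable marginals to within $\varepsilon$ in $L^1$.*

**Discussion.** The number $m$ does not depend on the size of the family. The proof in Appendix B.6 uses compactness and gives no explicit value of $m$.

## 4 Application to the Structure among Latent Variables

Li et al. (2026) use HRC first to cluster indicators and then to test independence among the latent variables. Their guarantees assume a pure measurement model and affine derivatives in every test. The converse shows what the rank conditions establish on their own.

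### 4.1 Certifying Latent Variables and Their Independences

For clusters $C_1,\ldots,C_n$ and $Q\subseteq\{1,\ldots,n\}$, write $C_Q=\bigcup_{k\in Q}C_k$.

**Theorem 4 (Rank Conditions Certify the Model).** *Let Assumption 1 hold. Partition $\mathcal X$ into clusters $C_1,\ldots,C_n$, each satisfying Assumption 2 with $d=1$. Suppose $\operatorname{rank}(\mathbf H_{A,B})\le1$ whenever $A$ lies within one cluster. Then there are scalars $L_1,\ldots,L_n$, with $L_k$ a function of the variables in $C_k$, such that:*

*(a) Given $(L_1,\ldots,L_n)$, the observed variables are independent, and the law of each member of $C_k$ depends only on $L_k$. Under Assumption 3, at most one member of $C_k$ is not affine in $L_k$.*

*(b) Let $i\ne j$ lie outside $Q$, and let $L_Q$ not be confined to a hyperplane. If $\operatorname{rank}(\mathbf H_{A,B})\le|Q|$ for all disjoint groups $A\subseteq C_i\cup C_Q$ and $B\subseteq C_j\cup C_Q$, then $L_i\perp\!\!\!\perp L_j\mid L_Q$.*

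The proof is in Appendix B.7. Part (b) places no restriction on the form of the latent mechanisms.

### 4.2 Which Latent Independences Are Detected

A true independence need not satisfy the rank condition. For one conditioning variable and linear Gaussian measurements, the detected independences can be described exactly.

**Theorem 5 (Exact Scope of the First-Order Rank Condition).** *Let $(L_1,L_2,L_3)$ have any law in which $L_2$ has at least three support points. Give each $L_k$ an infinite cluster $C_k$ of indicators $\lambda_iL_k+\sigma_i\epsilon_i$, with independent standard normal noise and $|\lambda_i|,\sigma_i\in[1/\kappa,\kappa]$. The following are equivalent.*

*(a) $\operatorname{rank}(\mathbf H_{A,B})\le1$ for all disjoint groups $A\subseteq C_1\cup C_2$ and $B\subseteq C_3\cup C_2$.*

*(b) $L_1\perp\!\!\!\perp L_3\mid L_2$, and for some $j\in\{1,3\}$ either $L_j\perp\!\!\!\perp L_2$ or $L_j=\alpha L_2+\xi$, where $\xi$ is Gaussian (possibly constant) and independent of $L_2$.*

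See Appendix B.8. For example, if $L_1=L_2^2+\xi_1$ and $L_3=\sin L_2+\xi_3$ with $L_2,\xi_1,\xi_3$ independent standard normal, then the independence holds but (a) fails. The simulations of Li et al. use linear latent mechanisms with Gaussian noise, the form that appears in (b).

## 5 Conclusion

For regular and pervasively dependent families, low cross-Hessian rank implies that latent variables exist and screen off the observations. Under bounded influence or Gaussian noise, it also implies the affine derivative assumption for all but finitely many variables. The Hessian Rank Constraint is therefore an observable characterization of affine factor models. An exact criterion for more general nonlinear models must use something other than this rank.

## Appendix A Related Works

**Existence of latent variables.** The closest predecessor is Junker and Ellis (1997). They characterize monotone one-dimensional models for infinitely many items by conditional association and vanishing conditional dependence. The second condition assumes that items become independent as more items are conditioned on. In Theorem 1 conditional independence is a conclusion, the dimension is arbitrary, and monotonicity plays no role. Chamberlain and Rothschild (1983) construct factors from covariance spectra, with conclusions about second moments only.

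**Exponential families.** The Darmois–Koopman–Pitman theorem and its de Finetti counterparts (Lauritzen, 1988; Diaconis and Freedman, 1990) start from a sufficient statistic. No statistic is supplied here. Fally and Ligon (2025) integrate a low-rank condition on cross-price effects and obtain aggregators. That concerns a single function, whereas the present argument depends on the rank bound in all marginals.

**Identifiability.** Hu and Schennach (2008), Ying et al. (2025), Cui and Xu (2026) and Sahani (2026) study identification or testing within a postulated latent model. The affine uniqueness in Theorem 2 parallels Sahani's result. The contributions here are existence and the necessity of the exponential form.

**Techniques.** The copies come from Aldous's (1977) subsequence method. The use of (1) for rank constraints is due to Li et al. Differentiating along Gaussian tilts is familiar from stochastic localization (Eldan, 2013), and the selection of good points is in the spirit of Kovrijkine (2001).

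## Appendix B Proof

The index set $I$ may be uncountable, since each argument uses countably many variables at a time.

### B.1 Limits and Copies

**Lemma A1.** *If $p_n\in\mathcal P_k$ converge weakly to a probability measure, then the limit has a density $p\in\mathcal P_k$, and $p_n\to p$ in $C^2_{\rm loc}$ and in $L^1$.*

*Proof.* The Arzelà–Ascoli and Scheffé theorems give the convergence, so only positivity needs proof. Along each coordinate line, $g(s)=p\,e^{\kappa_0s^2/2}$ satisfies $g(s)^2\le g(s-h)g(s+h)$, as a limit of log-convex functions. A zero of $p$ therefore spreads along all coordinate lines through it, and hence everywhere. This is impossible. ∎

Consequently, rank bounds, the determinant bound of Assumption 2, and Assumptions 1 and 3(i) pass to weak limits of marginals. The limiting conditional densities have mass one at every $b$, because $p_{A,B}\le\kappa_{|B|}p_A$ makes $\int p_{A,B}(a,b)\,da$ continuous in $b$.

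We use the following compactness theorem (Aldous, 1977; Berkes and Rosenthal, 1985). For a tight sequence $A_k$ in $\mathbb R^d$, there are a subsequence and a random probability measure $\nu$ such that

$$\mathbb E[\xi\,\phi(A_k)]\to\mathbb E\Big[\xi\int\phi\,d\nu\Big]\tag{A1}$$

for all bounded random variables $\xi$ and bounded continuous $\phi$. Each $\int\phi\,d\nu$ is a weak $L^2$ limit of $\phi(A_k)$, so $\nu$ is $\mathcal T$-measurable.

Given $\mathcal X$, draw *copies* $Y_1,Y_2,\ldots$ independently from $\nu$. This construction can be repeated for several sequences of anchors.

**Lemma A2.** *Under Assumption 1, the enlarged family inherits all the properties listed after Lemma A1, with copies in place of anchors. Given $\nu$, each group $S\subseteq\mathcal X$ has a density $q_S\in\mathcal P_{|S|}$, which is the almost sure $C^2_{\rm loc}$ limit of its density given $Y_1,\ldots,Y_n$. Likewise $\nu$ has a density in $\mathcal P_d$.*

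*Proof.* Repeated use of (A1) shows that the law of $(S,Y_1,\ldots,Y_n)$ is the iterated weak limit of the laws of $(S,A_{k_1},\ldots,A_{k_n})$. This gives the inheritance.

By the law of large numbers, $\nu$ is a function of the copies, and the copies are independent of $S$ given $\nu$. By martingale convergence, the law of $S$ given $Y_1,\ldots,Y_n$ therefore converges weakly, almost surely, to its law given $\nu$. Apply Lemma A1. For $\nu$ itself, consider $Y_1$ given $Y_2,\ldots,Y_n$. ∎

Identity (1) now applies to $(S,Y_1,\ldots,Y_n)$, with latent variable $\nu$ and conditional density $q_S(x)\prod_j\nu(y_j)$. All posteriors are equivalent to the prior, since these densities are positive.

### B.2 Proof of Theorem 1

Define $Z=\nabla\log\nu(0)$, and let $\mu$ be its law.

**Lemma A3 (Exponential form).** *The law $\mu$ is not confined to a hyperplane, and almost surely*

$$\nu(y)=h(y)\,e^{T(y)\cdot Z-\psi(Z)},\qquad e^{\psi(z)}=\int h(y)e^{T(y)\cdot z}dy,\tag{A2}$$

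*for deterministic $C^2$ functions $h>0$ and $T$, with $T(0)=0$ and $DT(0)=\mathbf I$.*

*Proof.* By (1), $\mathbf H_{Y_1,Y_2}(0,0)$ is a posterior covariance of $Z$. It is nonsingular, which proves the first claim.

Evaluate $\mathbf H_{(Y_1,Y_3),(Y_2,Y_4)}$ at $y_1=y_2=0$ and $y_3=y_4=y$. By (1), it is the posterior covariance matrix of $(Z,\nabla\log\nu(y))$. Its rank is at most $d$ and its first diagonal block is nonsingular. Hence $\nabla\log\nu(y)$ is almost surely an affine function of $Z$.

Take an event of probability one on which this holds for all rational $y$. Choose $d+1$ outcomes in it, with densities $\nu_0,\ldots,\nu_d$ and affinely independent values of $Z$. Let $\alpha_j(Z)$ be the corresponding barycentric coordinates. By continuity, $\nabla\log\nu=\sum_j\alpha_j(Z)\nabla\log\nu_j$ at every $y$. Integrating from $0$ and normalizing gives (A2). Finally, $DT(0)=\mathbf I$ by the definition of $Z$. ∎

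In particular, conditioning on $\nu$ is the same as conditioning on $Z$.

Say that a finite measure on $\mathbb R^d$ *decorrelates* functions $g_1,\ldots,g_r$ if their residuals from least-squares regression on $(1,z)$ are pairwise orthogonal.

**Lemma A4 (Separation).** *Let $\nu$ have the form (A2), with $\mu$ not confined to a hyperplane. Let $X_i\ne X_j$ belong to a group $S$. Suppose that for all $n\ge2$,*

$$\operatorname{rank}\Big(\nabla_{(x_i,y_1)}\nabla_{(x_j,y_2)}^\top\log p_{S,Y_1,\ldots,Y_n}\Big)\le d.$$

*Then $\partial_i\partial_j\log q_S\equiv0$ almost surely. Moreover, for all $x$, all integers $n\ge3$ and all $t$ near $0$, the measure*

$$e^{t\cdot z-n\psi(z)}q_S(x\mid z)\,\mu(dz)\tag{A3}$$

*decorrelates the scores $s_i(x,\cdot)$ and $s_j(x,\cdot)$.*

*Proof.* At $y_1=y_2=0$, identity (1) shows that the matrix equals

$$\begin{pmatrix}\mathbb E[\partial_i\partial_j\log q_S]+\operatorname{Cov}(s_i,s_j)&\operatorname{Cov}(s_i,Z)\\ \operatorname{Cov}(Z,s_j)&\operatorname{Cov}(Z)\end{pmatrix},$$

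with posterior moments. Since $\operatorname{Cov}(Z)$ is nonsingular, its Schur complement vanishes:

$$\mathbb E[\partial_i\partial_j\log q_S]+\mathbb E[e_ie_j]=0.\tag{A4}$$

Here $e_i,e_j$ are the regression residuals of the scores, so $(\mathbb E[e_ie_j])^2\le\operatorname{Var}(s_i)\operatorname{Var}(s_j)$.

Fix $x$ and insert the realized values of $Y_3,\ldots,Y_n$. With $w=q_S(x\mid Z)\nu(0)^2>0$, the posterior mean of a function $\phi(Z)$ is

$$\frac{\mathbb E[w\phi\mid Y_3,\ldots,Y_n]}{\mathbb E[w\mid Y_3,\ldots,Y_n]}.$$

If $w\phi$ is bounded, this converges almost surely to $\phi(Z)$, because $Z$ is a function of $Y_3,Y_4,\ldots$. Apply this to both scores, their squares, and $\partial_i\partial_j\log q_S$. The variances tend to zero, so (A4) gives $\partial_i\partial_j\log q_S(x\mid Z)=0$ almost surely. Continuity extends this from rational $x$ to all $x$.

Now (A4) reads $\mathbb E[e_ie_j]=0$. With all $y_l=0$ except $y_3$, the posterior is proportional to (A3) with $t=T(y_3)$. These values cover a neighborhood of $0$. ∎

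*Proof of Theorem 1.* Part (a) follows from (A1) and Lemma A3.

For (b), apply Lemma A4 with $S=A\cup B$, $X_i\in A$ and $X_j\in B$. Its matrix is a submatrix of $\mathbf H_{A\cup Y_1,\,B\cup Y_2\cup\cdots\cup Y_n}$. Hence $\nabla_a\nabla_b^\top\log q_S=0$, and $q_S$ factorizes.

For (c), take $A$ to be a single variable and $B$ the rest of any group. This gives mutual independence. If the variables are also independent given $Z'$, then the conditional law of the anchors given $Z'$ is a product measure. Kolmogorov's zero–one law makes $Z$ constant under it, so $Z$ is a function of $Z'$. ∎

### B.3 A Growth Estimate for Entire Functions

We use two known inequalities for real polynomials of degree at most $n$.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $E$ occupies at least a fraction $\theta$ of a ball $\mathcal B\subset\mathbb R^d$, then $\sup_{\mathcal B}|P|\le(4d/\theta)^n\sup_E|P|$.
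- **Loomis inequality** (Borwein and Erdélyi, 1995, §5.6). In one variable, $\{x\in\mathbb R:|p'(x)|>\lambda|p(x)|\}$ has length at most $c_0n/\lambda$, with $c_0$ an absolute constant.

Let $\mathcal B_\ell$ be the real ball of radius $\ell$ about $0$.

**Lemma A5 (Good points).** *For all $d$, $\omega>0$ and $\eta\in(0,1)$ there is $K$ with the following property. Let $F\not\equiv0$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $|F(w)|\le C_Fe^{\omega|w|}$. For all sufficiently large $\ell$, all but a fraction $\eta$ of the points $t\in\mathcal B_\ell$ are good for $F$, meaning that*

$$F(t)\ne0,\qquad|F(t+w)|\le|F(t)|\,e^{K(1+|w|^{3/2})}\quad\text{for all }w\in\mathbb C^d.$$

The essential point is that $K$ does not depend on $F$.

*Proof.* **Step 1: Reduce to a polynomial.** Put $\theta=\eta/(8d)$, $M=4e\omega/\theta$ and $n=\lfloor M\ell\rfloor$. Let $P$ be the Taylor polynomial of $F$ of degree $n$ at $0$. Cauchy's estimate bounds the homogeneous term of degree $k$ by $C_F(e\omega|w|/k)^k$. Hence

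$$|F(w)-P(w)|\le C_F(\theta/2)^n\quad\text{for }|w|\le2\ell.\tag{A5}$$

For large $\ell$ we have $\sup_{\mathcal B_\ell}|P|\ge2c_F$, for some $c_F>0$ independent of $\ell$. By the Remez inequality, $|P(t)|\ge c_F\theta^n$ outside a fraction $\eta/2$ of $\mathcal B_\ell$.

**Step 2: Bound $P$ along most lines.** For a real unit vector $v$, let $p(s)=P(t+sv)$ have zeros $\zeta_j$. For complex $u$,

$$\log|1+u|-\operatorname{Re}u\le\min(|u|^2/2,\,2|u|)\le|u|^{3/2}.$$

Therefore, for complex $s$,

$$\log\Big|\frac{p(s)}{p(0)}\Big|\le|s|\,\Big|\frac{p'(0)}{p(0)}\Big|+|s|^{3/2}\sum_j|\zeta_j|^{-3/2}.$$

Call $(t,v)$ *bad* if $p(0)=0$, if $|p'(0)/p(0)|>\lambda$, or if the sum exceeds $\lambda^{3/2}$.

Consider a line parallel to $v$ on which $P\not\equiv0$. Remove intervals of radius $1/\lambda$ about the real parts of the zeros, of total length at most $2n/\lambda$. The integral of the sum over the rest of the line is at most $4n\lambda^{1/2}$. By the Markov and Loomis inequalities, the bad points of the line have length at most $(c_0+6)n/\lambda$.

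Since $n\le M\ell$, we can choose $\lambda=\lambda(d,M,\eta)$ so that, for each $v$, the bad points occupy at most a fraction $\eta/4$ of $\mathcal B_\ell$. By Fubini's theorem, for $t$ outside a fraction $\eta/2$, at least half of the directions satisfy

$$|P(t+sv)|\le|P(t)|\,\Phi(|s|),\qquad\Phi(R)=e^{\lambda R+(\lambda R)^{3/2}}.$$

**Step 3: Pass to all complex directions.** Fix $t$ outside both exceptional sets, and expand $P(t+w)=\sum_kP_k(w)$ into homogeneous terms. Cauchy's estimate gives $|P_k|\le|P(t)|\Phi(R)R^{-k}$ on half of the real unit ball. Extending this to the whole real ball costs a factor $(8d)^k$ by the Remez inequality. Extending it to the complex ball costs $(2e)^k$ by polarization. With $R=32ed|w|$ we obtain

$$|P(t+w)|\le2|P(t)|\,\Phi(32ed|w|).$$

For large $\ell$, the error in (A5) is at most $|P(t)|/2$. Thus $|F(t+w)|\le5|F(t)|\Phi(32ed|w|)$ for $|w|\le\ell$. For $|w|>\ell$ and $\ell$ large,

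$$|F(t+w)/F(t)|\le2C_Fc_F^{-1}e^{2\omega|w|}\theta^{-M|w|}\le e^{|w|^{3/2}}.\qquad∎$$

### B.4 Rigidity of Uncorrelated Residuals

Throughout this subsection, $\pi$ is a finite measure on $\mathbb R^d$ not confined to a hyperplane. The functions $g_1,\ldots,g_r$ lie in $L^2(\pi)$, and none is almost everywhere affine. Put $\bar z=(1,z^\top)^\top$ and $\pi_t=e^{t\cdot z}\pi$, and define

$$\mathbf G(t)=\int\bar z\bar z^\top d\pi_t,\quad\mathbf m_i(t)=\int g_i\bar z\,d\pi_t,\quad c_{ij}(t)=\int g_ig_j\,d\pi_t,\quad\beta_i=\mathbf G^{-1}\mathbf m_i.$$

This notation is used only for measures for which the integrals are entire in $t$. Decorrelation by $\pi_t$ means

$$c_{ij}=\mathbf m_i^\top\mathbf G^{-1}\mathbf m_j=\beta_i^\top\mathbf G\beta_j\qquad(i\ne j).\tag{A6}$$

By analyticity, (A6) extends from a neighborhood of $0$ to all real $t$. With $e_i=g_i-\beta_i^\top\bar z$, differentiation gives

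$$\mathbf G\,\nabla\beta_i=\int e_i\,\bar z z^\top d\pi_t.\tag{A7}$$

The first row of this matrix is zero, and the remaining block is symmetric. Also $\nabla\beta_i\not\equiv0$. Otherwise $e_i$ would be a fixed function with $\int e_i\,d\pi_t=0$ for all $t$, and uniqueness of Laplace transforms would make $g_i$ affine.

**Lemma A6 (Gaussian tilts).** *Let $\Sigma$ be a positive diagonal matrix. If $e^{t\cdot z-nz^\top\Sigma z/2}\pi$ decorrelates the $g_i$ for all integers $n\ge3$ and all $t$ near $0$, then $r\le d(d+1)/2$.*

*Proof.* Define $\mathbf G,\mathbf m_i,c_{ij}$ from these measures, as functions of $(t,n)$. For fixed $t$, each entry has the form $\int e^{-(n-3)u}\chi(du)$ for a finite signed measure $\chi$ on $[0,\infty)$. Such functions form an algebra. By the Weierstrass theorem, one that vanishes at all integers $n\ge3$ vanishes identically. Clearing denominators shows that (A6) holds for all real $n>3$.

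The operator $\partial_n+\frac12\sum_l\Sigma_{ll}\partial_{t_l}^2$ annihilates $\mathbf G$, $\mathbf m_i$ and $c_{ij}$. For any coordinate of $t$,

$$(\mathbf m_i^\top\mathbf G^{-1}\mathbf m_j)''=\mathbf m_i''^\top\beta_j+\beta_i^\top\mathbf m_j''-\beta_i^\top\mathbf G''\beta_j+2\beta_i'^\top\mathbf G\beta_j'.$$

Applying the operator to (A6) therefore leaves

$$\sum_l\Sigma_{ll}\,(\partial_l\beta_i)^\top\mathbf G\,\partial_l\beta_j=0\qquad(i\ne j).$$

Fix $n=4$ and choose, by analyticity, a point $t$ where every $\nabla\beta_i\ne0$. The $r$ matrices (A7) are then nonzero and orthogonal for an inner product, and they lie in a space of dimension $d(d+1)/2$. ∎

**Lemma A7 (General tilts).** *Let $\rho$ be a measure on $\mathbb R^d$ whose support contains a neighborhood of $0$, with $\int e^{K|\tau|^{3/2}}\rho(d\tau)<\infty$ for all $K$. Put $e^{\psi(z)}=\int e^{\tau\cdot z}\rho(d\tau)$.*

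*Suppose $\pi$ is supported in $\{|z|\le b\}$, and both $\pi_t$ and $e^{\psi}\pi_t$ decorrelate the $g_i$ for all $t$ near $0$. Then $r\le N$, where $N$ depends only on $d,b,\rho$. If $d=1$, then $r\le1$.*

*Proof.* **Step 1: The regression curves are orthogonal.** Fix $t$ and use the inner product

$$\langle u,v\rangle=\int u(\tau)^\top\mathbf G(t+\tau)v(\tau)\,\rho(d\tau).$$

The curve $\beta_i(t+\cdot)$ has finite norm, because $\beta_i^\top\mathbf G\beta_i\le c_{ii}$.

Since $e^\psi\pi_t=\int\pi_{t+\tau}\,\rho(d\tau)$, its moments $\bar{\mathbf G},\bar{\mathbf m}_i,\bar c_{ij}$ are the $\rho$-integrals of those of $\pi_{t+\tau}$. The projection of $\beta_i(t+\cdot)$ onto the constant curves is $\bar\beta_i=\bar{\mathbf G}^{-1}\bar{\mathbf m}_i$. Using (A6) for both families of measures,

$$\langle\beta_i(t+\cdot),\beta_j(t+\cdot)\rangle=\bar c_{ij}=\langle\bar\beta_i,\bar\beta_j\rangle\qquad(i\ne j).$$

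So the curves are pairwise orthogonal modulo constants.

**Step 2: Choose a moving frame.** Write $\mathbf G=\mathbf R^\top\mathbf R$, with $\mathbf R$ upper triangular with positive diagonal. The matrix $\Omega_l=(\partial_l\mathbf R)\mathbf R^{-1}$ is upper triangular, and

$$\Omega_l+\Omega_l^\top=\mathbf R^{-\top}(\partial_l\mathbf G)\mathbf R^{-1}$$

has norm at most $b$. Hence the entries of $\Omega_l$ are bounded by $b$.

Put $\mathbf U(\tau)=\mathbf R(t+\tau)\mathbf R(t)^{-1}$. Then

$$\partial_l\mathbf U=\Omega_l(t+\tau)\mathbf U,\qquad e^{-b|\tau|}\mathbf I\preceq\mathbf U^\top\mathbf U\preceq e^{b|\tau|}\mathbf I.\tag{A8}$$

Let $\Theta_i=\mathbf R\nabla\beta_i$. Let $D_a$ be the leading principal minor of $\mathbf G$ of order $a$, with $D_0=1$. The entries in row $a$ of $\mathbf R$ are minors of $\mathbf G$ divided by $\sqrt{D_{a-1}D_a}$. By Cramer's rule, each entry in row $a$ of $\Theta_i$ has the form

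$$F/\Delta,\qquad\Delta=D_{d+1}^2\sqrt{D_{a-1}D_a}.$$

Here $F$ is a polynomial of degree at most $3(d+1)$ in the entries of $\mathbf G$, $\mathbf m_i$ and their first derivatives. It is therefore the Laplace transform of a signed measure on the ball of radius $\omega=3(d+1)b$. Since $-b\mathbf G\preceq\partial_l\mathbf G\preceq b\mathbf G$, we have $|\partial_l\log D_a|\le ab$. Thus $\nabla\log\Delta$ is bounded in terms of $d$ and $b$.

**Step 3: Apply compactness.** Use Lemma A5 with $\eta=1/(4d(d+1))$. Call $t$ *good for $i$* if it is good for every numerator $F\not\equiv0$ of $\Theta_i$. For each $i$ this fails on at most a quarter of a large ball. By averaging, some $t$ is good for at least $r/2$ indices.

For these indices $\Theta_i(t)\ne0$. Define

$$\gamma_i(\tau)=\frac{\mathbf R(t)\big(\beta_i(t+\tau)-\beta_i(t)\big)}{\|\Theta_i(t)\|},\qquad\text{so that}\qquad\nabla\gamma_i(\tau)=\frac{\mathbf U(\tau)^{-1}\Theta_i(t+\tau)}{\|\Theta_i(t)\|}.$$

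By Lemma A5, Cauchy's estimates and (A8), there is $K'=K'(d,b)$ such that:

- $\gamma_i(0)=0$ and $\|\nabla\gamma_i(0)\|=1$;
- $\|\nabla\gamma_i(\tau)\|\le e^{K'(1+|\tau|^{3/2})}$ for all $\tau$;
- $\nabla\gamma_i$ is $K'$-Lipschitz on the unit ball.

Let $\Gamma$ be the set of all $C^1$ maps with these properties. By the Arzelà–Ascoli theorem and dominated convergence, $\Gamma$ is relatively compact in $L^2(e^{b|\tau|}\rho)$. Every limit point is continuous with a nonzero derivative at $0$, so it is not $\rho$-almost everywhere constant. Hence $\Gamma$ has distance $\delta>0$ from the constants in $L^2(e^{-b|\tau|}\rho)$.

By Step 1, the $\gamma_i$ are orthogonal modulo constants for the weight $\mathbf U^\top\mathbf U\rho$. With (A8), this gives

$$\|\gamma_i-\gamma_j\|_{L^2(e^{b|\tau|}\rho)}\ge\delta\qquad(i\ne j).$$

So $r/2$ is at most the $\delta$-packing number of $\Gamma$, which depends only on $d,b,\rho$.

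**Step 4: Treat $d=1$.** Suppose there are two functions $g_1,g_2$. The first entry of (A7) vanishes and $\mathbf R^{-\top}$ is lower triangular. Hence $\Theta_i=(0,F_i/\Delta)^\top$ with $F_i\not\equiv0$.

The function $e^{-\omega w}F_i(w)$ is bounded on the right half-plane. By the Blaschke condition, its real zeros $x\ge1$ satisfy $\sum1/x<\infty$, so only $o(\ell)$ zeros lie in $[0,\ell]$. Since $\eta=1/8$, at least half of $[0,\ell]$ is good for both $F_i$ when $\ell$ is large. We can therefore choose $t_k\to+\infty$, good for both, with no real zero of $F_1F_2$ within distance $k$.

Along a subsequence, the corresponding $\mathbf U,\gamma_1,\gamma_2$ converge locally uniformly. The off-diagonal entry of $\Omega_1(t)$ is the standard deviation of $z$ under the normalized $\pi_t$. It tends to zero as $t\to+\infty$, because that law concentrates at the right endpoint of the support. By (A8), the limit of $\mathbf U$ is a positive diagonal matrix $\operatorname{diag}(u_1,u_2)$.

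It follows that $\gamma_i\to(0,\phi_i)^\top$, with $|\phi_i'(0)|=1$. Each $\phi_i$ is monotone, because $F_i(t_k+\cdot)$ keeps its sign on $(-k,k)$. Orthogonality modulo constants passes to the limit by dominated convergence. With $\rho'=u_2^2\rho$, it becomes

$$\iint\big(\phi_1(\tau)-\phi_1(\tau')\big)\big(\phi_2(\tau)-\phi_2(\tau')\big)\,\rho'(d\tau)\rho'(d\tau')=0.$$

The integrand has constant sign and is nonzero whenever $\tau<0<\tau'$. This is a contradiction. ∎

### B.5 Proofs of Theorem 2 and Corollary 2.2

Suppose $X_1,\ldots,X_r$ are not affine in $Z$. Choose $x_i$ such that $g_i(z)=\partial_{x_i}\log q_i(x_i\mid z)$ is not $\mu$-almost everywhere affine. Put $\pi^0=\prod_iq_i(x_i\mid z)\,\mu(dz)$. This measure is equivalent to $\mu$, and $g_i\in L^2(\pi^0)$. By Theorem 1(c) and Lemma A4, $e^{t\cdot z-n\psi}\pi^0$ decorrelates the $g_i$ for all $n\ge3$ and all $t$ near $0$.

*Under Assumption 3(ii).* Pass to a subsequence along which the links and noise variances of the anchors converge, to $f$ and a diagonal matrix $\Sigma$. Then $\nu=\mathcal N(f(L),\Sigma)$. To see this, approximate $\xi$ in (A1) by functions of $L$ and finitely many noise terms. Hence $Z=\Sigma^{-1}f(L)$ and $\psi(z)=z^\top\Sigma z/2+\mathrm{const}$. Lemma A6 gives $r\le d(d+1)/2$.

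*Under Assumption 3(i).* By the convergence in Lemma A2, at each fixed observed value every coordinate of a conditional score has essential oscillation at most $\kappa$ in $z$. Applied to $\nabla\log\nu(0)$, this shows that $Z$ is bounded, say $|Z|\le b$. Applied to $\nabla\log\nu(y)$, it shows that $DT$ is bounded, because $\mu$ is not confined to a hyperplane.

Let $\rho$ be the image of $h(y)\,dy$ under $T$. Its support contains a neighborhood of $0$. By Hölder's inequality, $\mathbb Ee^{|Y_1|^2/(\kappa d)}\le\kappa$. So for some $z$,

$$\int e^{|y|^2/(\kappa d)}h(y)e^{T(y)\cdot z}dy<\infty.$$

Since $T$ is Lipschitz, $\rho$ has the integrability required in Lemma A7. Apply that lemma to $\pi=e^{-4\psi}\pi^0$. Neither $b$ nor $\rho$ depends on the chosen variables, so $r$ is bounded, and $r\le1$ if $d=1$.

*Uniqueness.* Let $Z'$ have the same properties as $Z$. By the zero–one law, each is a function of the other, so they give the same conditional densities. For large $k$, the score of $A_k$ at $0$ equals both $\mathbf u+\mathbf VZ$ and $\mathbf u'+\mathbf V'Z'$. Both slope matrices are invertible by (2) and Assumption 2. ∎

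*Proof of Corollary 2.2.* Assumption 1 holds automatically. We have $Z=\Sigma^{-1}f(L)$, and $L$ is a function of $Z$ by Theorem 1(c) and the zero–one law. The score of $X_i$ given $Z$ is therefore $(f_i(L)-x_i)/\sigma_i^2$. Apply Theorem 2. ∎

### B.6 Proof of Theorem 3

Suppose the claim fails for some $k,\varepsilon$. For each $m$, take a counterexample with index set $I_m$ and densities $p^m$.

Fix a nonprincipal ultrafilter $\mathcal U$ and let $I^*$ be the ultraproduct of the $I_m$. For finite $S\subset I^*$, define $p_S$ as the weak $\mathcal U$-limit of the marginals of its representatives. The limit exists by the uniform moment bound. By Lemma A1, it is also a limit in $L^1$ and $C^2_{\rm loc}$.

These marginals are consistent, and they define a family satisfying Assumptions 1, 2, 3(i) and HRC($d$). Theorems 1 and 2 give a bounded $Z\sim\mu$ and finitely many exceptions. Choose an anchor $A$ containing no exception. Let $E$ consist of the indices of $A$ and of the exceptions.

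The kernels $\{q_i:i\notin E\}$ are relatively compact in $L^1(dx\otimes\mu)$. Indeed, integrating the affine score as in Lemma A3 gives

$$q_i(x\mid z)\propto q_i(x\mid z_i)\,e^{T_i(x)\cdot(z-z_i)}.$$

The $T_i$ vanish at $0$ and are uniformly Lipschitz, as in Appendix B.5. We can choose $z_i\in\operatorname{supp}\mu$ so that $q_i(\cdot\mid z_i)\in\mathcal P_1$ and $\int e^{x^2/\kappa}q_i(x\mid z_i)\,dx\le\kappa$. The triples $(z_i,q_i(\cdot\mid z_i),T_i)$ then lie in a compact set, on which the kernel depends continuously by uniform integrability.

The map

$$q\mapsto\int q(x\mid z)\,q_A(a\mid z)\,\mu(dz)$$

is continuous into $L^1$ and sends $q_i$ to $p_{i,A}$. It is injective by uniqueness of Laplace transforms, since $A$ is affine with $\mathbf V_A(0)$ invertible. By compactness there is $\eta>0$ such that, for $i,j\notin E$,

$$\|p_{i,A}-p_{j,A}\|_1\le\eta\quad\Longrightarrow\quad\|q_i-q_j\|_{L^1(dx\otimes\mu)}\le\varepsilon/(2k).$$

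Choose a finite $J\subset I^*\setminus E$ such that $\{p_{j,A}\}_{j\in J}$ is an $\eta$-net of $\{p_{i,A}\}_{i\notin E}$.

In the $m$-th family, delete the representatives of $E$. For large $m$ there are at most $\varepsilon m$ of them. Give each remaining variable $i$ the kernel $q_{j(i)}$, where $j(i)\in J$ minimizes $\|p^m_{i,A}-p_{j,A}\|_1$. With latent law $\mu$, this is an affine $d$-factor model. By assumption, its error exceeds $\varepsilon$ on some set $S_m$ of $k$ variables.

The sets $S_m$ define a set $S\subset I^*\setminus E$. Since $J$ is finite, the assignments $j(i)$ for $i\in S$ are constant along $\mathcal U$, and they satisfy $\|p_{i,A}-p_{j(i),A}\|_1\le\eta$. The limiting error is therefore at most

$$\sum_{i\in S}\|q_i-q_{j(i)}\|_{L^1(dx\otimes\mu)}\le\varepsilon/2,$$

a contradiction. ∎

### B.7 Proof of Theorem 4

For each cluster, construct $\nu_k$, its copies, and $L_k=(\log\nu_k)'(0)$ by Lemmas A2 and A3.

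(a) Let $X_i\in C_k$, and let $S$ be any group containing it. For every other $X_j\in S$, the matrix in Lemma A4 is a submatrix of a cross-Hessian whose first group consists of $X_i$ and one copy from $C_k$. Its rank is at most one. Hence $X_i$ is independent of all other observed variables given $L_k$. Every $L_l$ is tail-measurable, and so is a function of those other variables. This proves the first claim. The second is Theorem 2 applied to $C_k$.

(b) If $Q$ is empty, the vanishing cross-Hessians make $C_i$ and $C_j$ independent. Otherwise, stack the copies of the clusters in $Q$. The stacked copies have conditional density $\prod_{k\in Q}\nu_k$, which has the form (A2) with $Z=L_Q$. Lemma A4 gives $A\perp\!\!\!\perp B\mid L_Q$ for all groups $A\subseteq C_i$ and $B\subseteq C_j$. Since $L_i$ and $L_j$ are functions of these clusters, the claim follows. ∎

### B.8 Proof of Theorem 5

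Assume (b). Then $A\perp\!\!\!\perp B\mid L_2$, and the group on the side of $L_j$ is affine in $L_2$. So (2) gives (a).

Now assume (a), and adjoin copies for each cluster. As in Appendix B.5, they are Gaussian given the latent variables. After rescaling the copies and the latent variables, a copy from $C_k$ is $L_k$ plus standard normal noise.

Apply Lemma A4 with $Z=L_2$, taking $S$ to consist of $n$ copies from $C_1$ and $n'$ copies from $C_3$. The two blocks are independent given $L_2$. Their averages converge to $L_1$ and $L_3$, so $L_1\perp\!\!\!\perp L_3\mid L_2$.

Up to a term free of $z$, a score coordinate of the first block is

$$m_z(t,n)=\partial_t\log\mathbb E\big[e^{tL_1-nL_1^2/2}\mid L_2=z\big],$$

where $t$ is the sum of the block's values. The second block has the analogous score. By Lemmas A4 and A6 with $d=1$, whenever one score is chosen from each block, at least one of them is affine in $z$. Hence one side, say that of $L_1$, is affine for all $t$ and all integers $n\ge1$.

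By countability and continuity, there is a set of full measure, containing at least three points, on which

$$m_z(t,n)=u(t,n)+v(t,n)z$$

for all such $t$ and $n$. Clear denominators in the affine relation between any three values of $z$. The Weierstrass argument of Lemma A6 then extends the relation to all real $n>1$.

Each $m_z$ satisfies Burgers' equation,

$$\partial_nm=-\tfrac12\partial_t^2m-m\,\partial_tm.$$

Substitution gives a quadratic polynomial in $z$ with at least three roots, so its coefficients vanish. The coefficient of $z^2$ gives $v\,\partial_tv=0$, so $v$ does not depend on $t$. The coefficient of $z$ then gives $\partial_nv=-v\,\partial_tu$.

Set $n=2$. If $v=0$, the tilted conditional laws of $L_1$ do not depend on $z$. Neither do the original ones, so $L_1\perp\!\!\!\perp L_2$. If $v\ne0$, then $\partial_tu$ is constant in $t$. The tilted laws are then Gaussian, with a common variance and a mean affine in $z$. Removing the tilt $e^{-L_1^2}$ preserves this form, which proves (b). ∎

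## Appendix C Limitations

The exact results need infinitely many anchors and rank bounds for groups of every size. They do not say that a single quartet test certifies a latent variable. Theorem 3 is not quantitative, and sampling error is not treated. The necessity of affine derivatives is proved only under Assumption 3. For $d\ge2$ the largest possible number of exceptions remains open, and under Gaussian noise it lies between $d$ and $d(d+1)/2$. Finally, the theorems establish screening-off variables, and reading them as causes requires the usual causal assumptions.
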